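\documentclass[11pt,a4paper]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{\bfseries Finding short certificates for surrogate near-minimizers:\\
evaluation complexity under strong convexity and smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\emergencystretch=2em
\maketitle

\begin{abstract}
A one-sided discrepancy bound on a surrogate sublevel set controls the target
loss of all surrogate near-minimizers. Validating it on a net takes
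exponentially many target evaluations, although a few well-placed ones may
suffice. We ask how many evaluations are needed to match, within relative
accuracy $\eta$, the bound certified by the best $k$ evaluations in hindsight.
We first show that short certificates can be hard to find, even for an isotropic
quadratic surrogate. For smooth strongly convex objectives on $\R^n$, we then
determine the cost up to absolute constants in the exponent. It is
$\exp\Theta\bigl(\sqrt{n\log(1/\eta)\log k}\bigr)$ for small $\eta$ and
$\max\{n^2,1/\eta\}\le k\le\eta^{-n}$. If the $k$ points must lie within $R$
times the radius of the sublevel set, the exponent at fixed accuracy is of order
$\min\{R\log k,\sqrt{n\log k},n\}$. The upper bounds are deterministic and rest
on small sets of points of large half-space depth. The lower bounds hold for
randomized procedures and come from a log-determinant construction.
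\end{abstract}

\section{Introduction}

Consider a known surrogate $\widetilde F$ and an unknown target $F$, both in the
class $\mathcal F_{\mu,L}(\R^n)$ of $\mu$-strongly convex functions with
$L$-Lipschitz gradient, where $0<\mu<L$. Given $\varepsilon>0$ and a lower level
$\ell\le F^\star=\inf F$, put $m=\inf\widetilde F$ and
\[
\A:=\{\widetilde F\le m+\varepsilon\},\qquad
\delta_{+,\varepsilon}(F):=\max_{x\in\A}
\bigl[F(x)-T_\ell(\widetilde F(x))\bigr]_+,
\]
with $T_\ell=\max\{\cdot,\ell\}$. Bounja, Achchab and Sakat \cite{BAS} convert
any upper bound on this discrepancy into a sharp bound on $F-F^\star$ over $\A$.
They validate the discrepancy on a net, whose size is exponential in $n$, and
leave efficient validation aside. For a particular target, far fewer evaluations
may prove the same bound. But their locations depend on $F$.
\emph{If a short certificate exists, what does it cost to find a bound as good?}

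An evaluation at $x$ returns $F(x)$ and $\nabla F(x)$. Call
$G\in\mathcal F_{\mu,L}(\R^n)$ \emph{admissible} if $G\ge\ell$. The best bound
that follows from evaluations on a nonempty finite set $X$ is
\[
\overline\delta(F;X):=\sup\{\delta_{+,\varepsilon}(G):
G\text{ admissible},\ G=F\text{ and }\nabla G=\nabla F\text{ on }X\}.
\]
We call $X$ a \emph{certificate} for every $\delta\ge\overline\delta(F;X)$.
Place the surrogate minimizer at the origin, let $\B$ be the closed unit ball,
and set $r=\max_{x\in\A}\|x\|$ and $\Delta=(L-\mu)r^2$. For $R\ge1$, the
benchmark is
\[
\delta_{k,R}(F):=\inf\{\overline\delta(F;X):|X|\le k,\ X\subset Rr\B\}.
\]
Let $\mathfrak N=\mathfrak N(n,k,R,\eta)$ be the least $N$ with the following
property. For every $(\widetilde F,\ell,\varepsilon)$, some adaptive randomized
procedure makes at most $N$ evaluations, anywhere in $\R^n$, and returns
$\widehat\delta$ such that
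\begin{equation}\label{eq:task}
\delta_{+,\varepsilon}(F)\le\widehat\delta\le\delta_{k,R}(F)+\eta\Delta
\end{equation}
with probability at least $2/3$ for each admissible $F$. The scale $\Delta$ is
the natural one: a single evaluation achieves $\eta=1/2$.

Our main result (Theorem~\ref{thm:main}) is stated in terms of
\begin{equation}\label{eq:Gamma}
\Gamma_\alpha:=\min\Bigl\{R\eta^{-\alpha}\log k,\
\sqrt{n\log(1/\eta)\log k},\ n\log(1/\eta)\Bigr\}.
\end{equation}
For large $n$, $k\ge n^2$, $1/k\le\eta\le\eta_0$ and $R\le2^k$, we prove
\[
c_0\,\Gamma_{1/20}\le\log\mathfrak N\le C\,\Gamma_1,
\]
where $c_0,C,\eta_0>0$ are absolute constants. At fixed accuracy, the two sides
have the same order in $n$, $k$ and $R$. For $R\ge\sqrt n$ they have the same
order uniformly in $\eta$ as well. In that case, as long as $k$ is below the net
size, the logarithm of the cost is comparable to the \emph{geometric mean} of
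the logarithms of the certificate size and the net size. For example, with
$k=n^2$ and $R=\sqrt n$, the cost is $\exp\Theta(\sqrt{n\log n})$ at fixed
accuracy and $\exp\Theta(\sqrt n\log n)$ at $\eta=1/n$. For fixed $R$ and
$\eta$, it is polynomial in $n$ and $k$ (Theorem~\ref{thm:upper}).

\paragraph{Relation to previous work.}
Comparison with the shortest certificate is classical in Lipschitz optimization.
In dimension one, Piyavskii's method loses only a constant factor \cite{HJL}.
The multivariate bounds of \cite{BCG,Zhao} match up to factors exponential in
the dimension, which is the scale at issue here. Exponential oracle bounds for
radii of convex bodies \cite{Brieden} hide a violation in a spherical cap. We
use that idea, and must also hide a short certificate.

The closest precedent for our upper bound is in learning theory. Patel and
Vempala \cite{PV} learn intersections of $k$ half-spaces with margin $\gamma$ in
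time $\exp O(\sqrt{n\log(1/\gamma)\log k})$, up to polynomial factors. We adapt
their scheme of sampling a few points, comparing volumes and covering greedily.
Our margin is only of order $\eta/R$; we keep $R$ out of this exponent by
measuring volumes in the polar of a depth region. The lower bounds discussed in
\cite{PV} match only up to logarithmic factors in the exponent. In our oracle
model, we show that both logarithms are necessary. The first term of
\eqref{eq:Gamma} has a learning analogue in \cite{GK}. Our proof of it uses the
Gaussian tilts of stochastic localization \cite{Eldan} and is related to the
Gaussian cap arguments of \cite{Rothvoss,APS,Lu}. The log-determinant example
was suggested by point--hyperplane configurations with many incidences and no
large complete bipartite subgraph \cite{AS}.

Section~\ref{sec:information} describes certificates and gives a first hard
example. Sections~\ref{sec:geometry}--\ref{sec:validation} prove the upper
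bound, and Section~\ref{sec:lower} proves the lower bound.

\section{Information in finitely many evaluations}\label{sec:information}

Dividing lengths by $r$ and values by $\Delta$ changes neither $\rho=\mu/L$ nor
any evaluation count. In all proofs we therefore assume
\[
r=1,\qquad L-\mu=1,\qquad\Delta=1.
\]
We use the following weak form of the $\varepsilon$-net theorem \cite{HW,BEHW}.
\begin{itemize}
\item[(S)] There is an absolute constant $C_0\ge1$ such that, for any Borel
probability measure on $\R^D$ and $0<\omega\le1$, a sample of at least
$C_0D\omega^{-2}$ independent points meets all closed half-spaces of measure at
least $\omega$, with probability at least $0.9$.
\end{itemize}

\subsection{The largest consistent target}

Put
\[
P(x):=F(0)+\langle\nabla F(0),x\rangle+\frac L2\|x\|^2,\qquad\chi:=P-F.
\]
A function $G$ belongs to $\mathcal F_{\mu,L}$ exactly when $P-G$ belongs to the
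class $\mathcal F_{0,1}$ of convex $1$-smooth functions. Since $\chi(0)=0$ and
$\nabla\chi(0)=0$, the vector $y_z:=\nabla\chi(z)$ satisfies $\|y_z\|\le\|z\|$.
To an evaluation at $z$ we attach the affine function
\[
a_z(p):=\chi(z)+\langle y_z,p-z\rangle+\tfrac12\|y_z\|^2,
\]
and to a finite set $X$ the functions
\begin{equation}\label{eq:model}
M_X:=\max_{z\in X}a_z,\qquad
\chi_X(x):=\min_p\bigl\{M_X(p)+\tfrac12\|x-p\|^2\bigr\},\qquad
F_X:=P-\chi_X.
\end{equation}
The next lemma is a form of smooth convex interpolation \cite{THG,DT}.

\begin{lemma}[Largest interpolant]\label{lem:interp}
The function $F_X$ is the largest admissible function agreeing with $F$ to first
order on $X$. Hence $\overline\delta(F;X)=\delta_{+,\varepsilon}(F_X)$. Moreover
$F_X\le F+\frac12\dist(\cdot,X)^2$.
\end{lemma}

\begin{proof}
As the Moreau envelope of a convex function, $\chi_X$ lies in
$\mathcal F_{0,1}$. The standard inequality
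\[
\chi(x)\ge\chi(z)+\langle y_z,x-z\rangle+\tfrac12\|y_x-y_z\|^2
\]
can be written as $a_z(x-y_x)+\frac12\|y_x\|^2\le\chi(x)$. Taking $p=x-y_x$
gives $\chi_X\le\chi$. The same argument applies to every member of
$\mathcal F_{0,1}$ with the same data on $X$. Conversely, for $z\in X$,
\[
\chi_X(x)\ge\min_p\bigl\{a_z(p)+\tfrac12\|x-p\|^2\bigr\}
=\chi(z)+\langle y_z,x-z\rangle\ge\chi(x)-\tfrac12\|x-z\|^2.
\]
This gives first-order agreement at $z$ and the last assertion. Finally,
$F_X\ge F\ge\ell$.
\end{proof}

In particular, for $\eta\le1/2$, evaluation on a $\sqrt\eta$-net of $\B$ gives
\begin{equation}\label{eq:net}
\mathfrak N\le(3/\sqrt\eta)^n\le\eta^{-3n}.
\end{equation}

\subsection{A short certificate can be hidden}

Write $x=(x',x'')\in\R^{n'}\times\R^{n-n'}$, where $n'\le n$. For a compact
convex set $Q\subset\R^{n'}$ containing the origin, define
\[
F_Q(x):=\ell+\frac L2\|x\|^2-\frac12\dist(x',Q)^2.
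\]
This target is admissible, with minimum $\ell$ at the origin. An evaluation at
$x$ is determined by $x$ and the projection of $x'$ onto $Q$. Here
$\chi=\frac12\dist(x',Q)^2$ and $a_0=0$. The functions $a_z$ and $\chi_X$ depend
only on the first $n'$ coordinates, and we regard them as functions on
$\R^{n'}$.

Let $b$ be affine with $b\le0$ on $Q$, and let $p_b$ maximize $b$ over $Q$. Then
$p_b+\nabla b$ projects onto $p_b$, so
\begin{equation}\label{eq:expose}
z=(p_b+\nabla b,0)\quad\text{satisfies}\quad
a_z(p)=\langle\nabla b,p-p_b\rangle\ge b(p)\ \text{ for all }p.
\end{equation}

\begin{lemma}[Indistinguishable targets]\label{lem:hide}
Let $b$ be a random affine function with $b(0)\le0$, and let $v$ be a random
point of $\R^{n'}$. Suppose that
\begin{itemize}
\item[(i)] $\Pr\{b(p)>0\}\le\gamma$ for every $p\in Q$;
\item[(ii)] $\Pr\{v\in H\}\le\gamma$ for every open half-space $H$ disjoint from
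$Q$.
\end{itemize}
With independent copies $b_1,\dots,b_J$ of $b$, put
\[
Q_-:=Q\cap\{\textstyle\max_jb_j\le0\},\qquad Q_+:=\conv(Q\cup\{v\}).
\]
If a procedure with at most $N$ evaluations accepts $F_{Q_-}$ with overall
probability at least $0.6$, and $F_{Q_+}$ with overall probability at most
$1/3$, then $N\ge1/(4(J+1)\gamma)$.
\end{lemma}

\begin{proof}
Fix the internal randomness and run the procedure on $F_Q$. Let $x_i$ be its
queries and $p_i$ the projection of $x_i'$ onto $Q$. If all $p_i$ lie in $Q_-$,
the run on $F_{Q_-}$ is identical. By (i), this fails with probability at most
$NJ\gamma$. If $\langle x_i'-p_i,v-p_i\rangle\le0$ for all $i$, the run on
$F_{Q_+}$ is identical. By (ii), this fails with probability at most $N\gamma$.
Hence $N(J+1)\gamma\ge0.6-1/3>1/4$.
\end{proof}

When $m=\ell-c$ with $0<c<\varepsilon$ and $F^\star=\ell$, curvature can improve
the general loss bound of \cite{BAS} only for discrepancy budgets in
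$[\rho c,c)$. Throughout the interior of this interval, certificates of
polynomial size can be superpolynomially hard to find.

\begin{proposition}[Isotropic surrogate]\label{prop:ball}
Fix $0<c\le\varepsilon$ and $\rho c<d<c$, and let
$\widetilde F(x)=\ell-c+\frac L2\|x\|^2$. There is $\kappa>0$ such that the
following holds for all large $n$ and $n^2\le k\le e^{\kappa^2n}$. At least
$\exp(\kappa\sqrt{n\log k})$ evaluations are needed to distinguish, with
probability $2/3$, targets having a $k$-point certificate for $d$ from targets
with $\delta_{+,\varepsilon}\ge c$. This remains true if $F^\star=\ell$ is
known.
\end{proposition}

\begin{proof}
After normalization, $\A=\B$, $\varepsilon=L/2$, and
$\beta:=d-\rho c\in(0,1/2)$. Put $\kappa=\beta/32$ and
$\sigma=\frac14\sqrt{(\log k)/n}$. For $u,v$ uniform on the unit sphere, take
\[
n'=n,\qquad Q=\sqrt{\beta\sigma}\,\B,\qquad
b(p)=\langle u,p\rangle/\sigma-\beta,\qquad J=k-1.
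\]
We use the standard cap estimates \cite{Ball,Brieden}
\[
\frac{(1-s^2)^{(n-1)/2}}{6s\sqrt n}\le\Pr\{u_1\ge s\}\le e^{-ns^2/2}
\qquad\bigl(\sqrt{2/n}\le s\le1/2\bigr).
\]
By the upper estimate, the hypotheses of Lemma~\ref{lem:hide} hold with
$\gamma=e^{-n\beta\sigma/2}=\exp(-4\kappa\sqrt{n\log k})$.

The lower estimate gives $\Pr\{u_1\ge\sigma\}\ge k^{-1/5}$ for large $n$. Since
$J\ge C_0nk^{2/5}$, fact (S) shows that, with probability at least $0.9$, we
have $\max_jb_j(p)\ge\|p\|-\beta$ for all $p$. On this event, apply
\eqref{eq:expose} to $Q_-$ and each $b_j$. The resulting set $X$ satisfies
\[
\chi_X(x)\ge\min_p\bigl\{\|p\|-\beta+\tfrac12\|x-p\|^2\bigr\}
=\tfrac12\|x\|^2-\beta\qquad(x\in\B).
\]
Therefore
\[
\overline\delta(F_{Q_-};X)\le\beta+\max_{x\in\B}
\Bigl\{\frac\mu2\|x\|^2-\Bigl(\frac L2\|x\|^2-c\Bigr)_+\Bigr\}=d.
\]
On the other hand, $F_{Q_+}(v)-T_\ell(\widetilde F(v))=c$. Lemma~\ref{lem:hide}
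gives $N\ge1/(4k\gamma)$, and $4k\le k^2\le\exp(2\kappa\sqrt{n\log k})$.
\end{proof}

\section{Geometry of deep points}\label{sec:geometry}

Validation will be reduced to covering a known finite set by half-spaces that
depend on the target. We need a small set of test points with two properties.
Every heavy half-space should nearly contain a test point, and every half-space
containing a test point should have non-negligible measure. We give two
constructions. Throughout this section, $\nu$ is the uniform probability measure
on a nonempty finite set $E\subset\R^D$, $k\ge2$, and $0<\xi\le1/3$.

\begin{lemma}[Test points in terms of dimension]\label{lem:dim}
Put $\Theta=4k\exp\sqrt{D\log(1/\xi)\log k}$. There exist $o\in\conv E$ and
$Z\subset\conv E$ with $|Z|\le C_0D\Theta^2$ such that
\begin{itemize}
\item[(i)] every closed half-space meeting $Z$ has measure at least
$\Theta^{-3}/(D+1)$;
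\item[(ii)] $Z$ meets every closed half-space $H$ with
$\nu\{v:(1-\xi)v+\xi o\in H\}\ge1/k$.
\end{itemize}
\end{lemma}

\begin{proof}
Set $\alpha=\Theta^{-3}$ and consider the depth region
\[
K:=\bigcap\bigl\{\conv S:S\subset E,\ \nu(E\setminus S)<\alpha/(D+1)\bigr\}.
\]
A closed half-space of measure less than $\alpha/(D+1)$ misses $K$, so (i) holds
for every $Z\subset K$. If $H$ is convex and $\nu(H)\ge\alpha$, any $D+1$ of the
sets $H\cap\conv S$ share a point of $E$. By Helly's theorem, $H$ meets $K$.
Thus $K\ne\emptyset$, and every half-space disjoint from $K$ has measure less
than $\alpha$.

Let $s=\lceil\sqrt{D\log(1/\xi)/\log k}\,\rceil$, so that $k^s\le\Theta/4$ and
$\xi^D\Theta^s\ge(4k)^s$. Draw $v_1,\dots,v_s$ independently from $\nu$. We
claim that some $o\in K$ satisfies
\begin{equation}\label{eq:simplex}
\Pr\{K\cap\Sigma=\emptyset\}\le(2k)^{-s},\qquad
\Sigma:=(1-\xi)\conv\{v_1,\dots,v_s\}+\xi o.
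\end{equation}

Suppose first that $K$ has nonempty interior. Let $o$ be its Santal\'o point
\cite{Schneider} and translate it to the origin. The polar body $K^\circ$ then
has centroid $0$. Define
\[
N(u):=|\{i:\langle u,v_i\rangle>1\}|,\qquad I:=\E_u\,\alpha^{-N(u)},
\]
where $u$ is uniform on $K^\circ$. For each $u\in K^\circ$, the half-space
$\{\langle u,\cdot\rangle>1\}$ misses $K$. Averaging over the $v_i$ therefore
gives $\E I\le2^s$.

If $K\cap\Sigma=\emptyset$, separation gives $u_0\in K^\circ$ with
$(1-\xi)\langle u_0,v_i\rangle>1$ for all $i$. Hence
\[
N\bigl((1-\xi)u_0+\xi u\bigr)\ge|\{i:\langle u,v_i\rangle\ge0\}|.
\]
By Gr\"unbaum's inequality \cite{Grunbaum}, a closed half-space containing the
centroid of a convex body contains at least $1/e>1/3$ of its volume. The right
side thus has mean at least $s/3$ in $u$. The set $(1-\xi)u_0+\xi K^\circ$ lies
in $K^\circ$ and has relative volume $\xi^D$. Jensen's inequality now yields
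$I\ge\xi^D\alpha^{-s/3}\ge(4k)^s$, and Markov's inequality proves
\eqref{eq:simplex}.

For general $K$, apply this argument to $K+\sigma\B$ and let
$\sigma\downarrow0$. Since $E^s$ is finite, along a subsequence the centres
converge and the set of exceptional tuples is constant. Compactness gives
\eqref{eq:simplex}.

Let $\zeta$ be a point of $K\cap\Sigma$, or any point of $K$ if this set is
empty. A half-space as in (ii) contains $\Sigma$ with probability at least
$k^{-s}$. It therefore contains $\zeta$ with probability at least
$k^{-s}/2\ge2/\Theta$. Apply (S) to the law of $\zeta$.
\end{proof}

For affine functions of bounded slope, the dimension can be removed from the
exponent.

\begin{lemma}[Test points in terms of slope]\label{lem:slope}
Let $\Lambda\ge1$ and $\tau=\Lambda\xi^{-1}\log(2k)$. There is
$Z\subset\conv E$ with $|Z|\le2C_0De^{4\tau}$ such that, for every affine $h$
with $\|\nabla h\|\diam E\le\Lambda$,
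\begin{itemize}
\item[(i)] $\max_Zh\ge\xi$ implies $\nu\{h\ge0\}\ge e^{-5\tau}$;
\item[(ii)] $\nu\{h\ge0\}\ge1/k$ implies $\max_Zh\ge-\xi$.
\end{itemize}
\end{lemma}

\begin{proof}
A singleton is trivial, so scale to $\diam E=1$. Let $Y=\tau v+\sqrt\tau g$,
where $v\sim\nu$ and $g$ is an independent standard Gaussian vector. The
conditional law of $v$ given $Y=y$ is
\[
\nu_y(v)\propto\exp\bigl(\langle y,v\rangle-\tau\|v\|^2/2\bigr)\nu(v).
\]
Write $\zeta(y)$ for its mean and $\Psi(y)=\sum_v\nu_y(v)^2/\nu(v)$. If $f_v$ is
the density of $N(\tau v,\tau I)$, convexity of $x\mapsto1/x$ gives
\[
\E\Psi(Y)=\sum_v\nu(v)\int\frac{f_v^2}{\sum_{v'}\nu(v')f_{v'}}
\le\sum_{v,v'}\nu(v)\nu(v')\int\frac{f_v^2}{f_{v'}}\le e^\tau,
\]
because $\int f_v^2/f_{v'}=e^{\tau\|v-v'\|^2}$. Call $y$ \emph{regular} if
$\Psi(y)\le e^{3\tau}$. Then $Y$ fails to be regular with probability at most
$e^{-2\tau}$.

Suppose that $y$ is regular and $h(\zeta(y))\ge\xi$. Either $h\ge0$ on all of
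$E$, or $h\le\Lambda$ on $E$. In the second case,
\[
\xi\le\Lambda\,\nu_y\{h\ge0\}\le\Lambda\sqrt{\Psi(y)\,\nu\{h\ge0\}}.
\]
Since $\Lambda/\xi\le e^\tau$, property (i) holds for any set of points
$\zeta(y)$ with $y$ regular.

Now suppose that $\nu\{h\ge0\}\ge1/k$. As $\E\nu_Y=\nu$, the set
$T=\{y:\nu_y\{h\ge0\}\ge1/(2k)\}$ satisfies $\Pr\{Y\in T\}\ge1/(2k)$. Put
$\beta=\tau/\Lambda$ and $w=\beta\nabla h$, so that $\|w\|\le\tau$. The function
$\psi(\lambda)=\log\sum_v\nu_y(v)e^{\lambda h(v)}$ is convex and vanishes at
$0$. For $y\in T$ it follows that
\[
h(\zeta(y+w))=\psi'(\beta)\ge\frac{\psi(\beta)}\beta
\ge-\frac{\log(2k)}\beta=-\xi.
\]
A Gaussian change of measure and the Cauchy--Schwarz inequality give
\[
\Pr\{Y\in T\}
=\E\Bigl[\mathbf 1_{T+w}(Y)\,
e^{\langle g,w\rangle/\sqrt\tau-\|w\|^2/(2\tau)}\Bigr]
\le\Pr\{Y\in T+w\}^{1/2}e^{\tau/2}.
\]
Since $e^\tau\ge(2k)^3$, we obtain
$\Pr\{Y\in T+w\}\ge(2k)^{-2}e^{-\tau}\ge2e^{-2\tau}$. Thus, with probability at
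least $e^{-2\tau}$, the point $Y$ is regular and $h(\zeta(Y))\ge-\xi$. Apply (S)
to the law of $\zeta(Y)$ conditioned on regularity.
\end{proof}

\section{Adaptive validation}\label{sec:validation}

The test sets depend only on data already observed, so they cost no evaluations.
At each test point, a concave maximization finds an evaluation that is nearly as
useful there as any point of the unknown certificate.

\begin{lemma}[Probing a point]\label{lem:probe}
Suppose that $F$ has been evaluated at $0$. Given $p\in\B$, $R\ge1$ and
$0<\xi\le1/3$, one can make $O(n\log(R/\xi))$ deterministic evaluations in
$(R+1)\B$, one of which, at $x$, satisfies
\[
a_x(p)\ge a_z(p)-\xi\qquad\text{for all }z\in R\B.
\]
\end{lemma}

\begin{proof}
The function $\Phi(x)=\chi(x)-\frac12\|x-p\|^2$ is concave, and it is
$(R+2)$-Lipschitz on $(R+1)\B$. The centre-of-gravity method
\cite[Theorem~2.1]{Bubeck} therefore evaluates a $\xi$-maximizer $x$ of $\Phi$
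over this ball within the stated number of steps. We have
\[
a_x(p)=\Phi(x)+\tfrac12\|y_x+p-x\|^2\ge\Phi(x).
\]
For $z\in R\B$, the point $p+y_z$ lies in $(R+1)\B$, and convexity of $\chi$
gives
\[
\Phi(p+y_z)\ge\chi(z)+\langle y_z,p+y_z-z\rangle-\tfrac12\|y_z\|^2=a_z(p).
\qedhere
\]
\end{proof}

\begin{theorem}[Competing with the best $k$ evaluations]\label{thm:upper}
Let $n\ge1$, $k\ge2$, $R\ge1$ and $0<\eta\le1/2$. A deterministic procedure
evaluates any admissible $F$ on a set $X\subset(R+1)r\B$ such that
\[
\overline\delta(F;X)\le\delta_{k,R}(F)+\eta\Delta,\qquad
|X|\le n^4\log^3(2R/\eta)\,e^{C\Gamma_1},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Evaluate at the origin, and let $X$ always denote the set of points evaluated so
far. We first describe a test for a given budget $\delta\ge0$. The function
\[
W(p):=\max_{x\in\A}\bigl\{P(x)-T_\ell(\widetilde F(x))-\delta
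-\tfrac12\|x-p\|^2\bigr\}
\]
is known and is $2$-Lipschitz on $\B$. By Lemma~\ref{lem:interp}, a set $X^*$ is
a certificate for $\delta$ exactly when $M_{X^*}\ge W$ on $\R^n$. The minimizer
in \eqref{eq:model} is $p=x-\nabla\chi_X(x)$. This map is nonexpansive, and it
fixes the origin because $0\in X$. It thus sends $\A$ into $\B$, and
\begin{equation}\label{eq:sound}
M_X\ge W-\eta/2\ \text{ on }\B
\quad\Longrightarrow\quad\overline\delta(F;X)\le\delta+\eta/2.
\end{equation}

Let $\mathcal P\subset\B$ be an $\eta/(4R+12)$-net of $\B$ with
$\log|\mathcal P|=O(n\log(2R/\eta))$. The target is not evaluated on this net.
Its uncovered part, lifted to $\R^{n+1}$, is
\[
E:=\{(p,W(p)):p\in\mathcal P,\ M_X(p)<W(p)-\eta/4\}.
\]
The function $M_X-W$ is $(R+3)$-Lipschitz on $\B$. Hence the hypothesis of
\eqref{eq:sound} holds once $E$ is empty.

Put $D=n+1$, $\xi=\eta/40$ and $\Lambda=15R$. Choose either Lemma~\ref{lem:dim}
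or Lemma~\ref{lem:slope}, and let $\gamma$ be the lower bound in its part (i).
One \emph{round} constructs $Z$ for the current $E$, applies
Lemma~\ref{lem:probe} to $p$ for each $(p,w)\in Z$, and updates $E$.

Suppose that $\delta>\delta_{k,R}(F)$, so that some $X^*\subset R\B$ with
$|X^*|\le k$ satisfies $M_{X^*}\ge W$. We show that each round removes at least
a fraction $\gamma$ of $E$. Write $h_z(p,w)=a_z(p)-w$. Since $\diam E\le5$, we
have $\|\nabla h_z\|\diam E\le\Lambda$ for all $z\in(R+1)\B$. We claim that
\begin{equation}\label{eq:hit}
h_z(\zeta)\ge-8\xi\qquad\text{for some }z\in X^*,\ \zeta\in Z.
\end{equation}
For Lemma~\ref{lem:slope}, this follows from (ii), because the half-spaces
$\{h_z\ge0\}$ with $z\in X^*$ cover $E$. For Lemma~\ref{lem:dim}, take
$(p,w)\in E$ and put $(p',w')=(1-\xi)(p,w)+\xi o$. Then $p'\in\B$,
$\|p'-p\|\le2\xi$ and $|w'-w|\le4\xi$, so
\[
M_{X^*}(p')\ge W(p')\ge w-4\xi\ge w'-8\xi.
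\]
The half-spaces $\{h_z\ge-8\xi\}$ with $z\in X^*$ thus cover the contracted
points, and (ii) again gives \eqref{eq:hit}.

The probe associated with $\zeta$ produces $x\in X$ with $h_x(\zeta)\ge-9\xi$.
Part (i) of the chosen lemma, applied to $h_x+10\xi$, gives
$\nu\{h_x\ge-\eta/4\}\ge\gamma$. All these points leave $E$.

Stop the test when $E$ is empty or after
$1+\lceil\gamma^{-1}\log|\mathcal P|\rceil$ rounds. If $E$ is empty, then
$\overline\delta(F;X)\le\delta+\eta/2$. Otherwise $\delta\le\delta_{k,R}(F)$.

It remains to choose the budget. Maintain an interval $[\delta',\delta'']$ with
\[
\delta'\le\delta_{k,R}(F),\qquad\overline\delta(F;X)\le\delta''+\eta/2.
\]
By Lemma~\ref{lem:interp}, we can start from
$\delta''=\overline\delta(F;\{0\})$ and $\delta'=(\delta''-1/2)_+$. Testing the
midpoint halves the interval. After $\lceil\log_2(1/\eta)\rceil$ tests, its
length is at most $\eta/2$, which gives the required accuracy.

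The total number of evaluations is $O(\gamma^{-1}|Z|\,n^2\log^3(2R/\eta))$. With
Lemma~\ref{lem:slope}, $\gamma^{-1}|Z|=O(ne^{9\tau})$ and
$\tau=O(R\eta^{-1}\log k)$. With Lemma~\ref{lem:dim},
$\gamma^{-1}|Z|=O(n^2\Theta^5)$, and
$\log\Theta=O(\sqrt{n\log(1/\eta)\log k})$ provided that
$\log k\le n\log(1/\eta)$. This proviso holds whenever the second term of
$\Gamma_1$ is the smallest. If the third term is the smallest, use the net in
\eqref{eq:net}.
\end{proof}

\section{Can the search be shortened?}\label{sec:lower}

Proposition~\ref{prop:ball} gives the exponent $\sqrt{n\log k}$ without the
factor $\sqrt{\log(1/\eta)}$. To obtain all three terms of \eqref{eq:Gamma}, we
replace the ball by a superlevel set of the log-determinant.

Let $q\ge3$ and $t\ge1$ be integers, and let $0<\theta\le10^{-3}$. Let $V$ be
the space of tuples $p=(p_1,\dots,p_t)$ of traceless symmetric $q\times q$
matrices, and set
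\[
\|p\|^2:=\frac q{t(q-1)}\sum_{i=1}^t\|p_i\|_{\rm F}^2,\qquad S_i(p):=I+qp_i.
\]
For a tuple $w=(w_1,\dots,w_t)$ of unit vectors in $\R^q$, put
$v(w)=(w_iw_i^\top-I/q)_{i\le t}$. These points form a subset $\mathcal E$ of
the unit sphere of $V$. By the spectral theorem,
$\conv\mathcal E=\{p:S_i(p)\succeq0\text{ for all }i\}$. Define
\begin{align*}
Q&:=\Bigl\{p\in\conv\mathcal E:\prod_i\det S_i(p)\ge\theta^{qt}\Bigr\},\\
b_w(p)&:=\theta^2-\frac1t\sum_iw_i^\top S_i(p)w_i
=\theta^2-1-(q-1)\langle v(w),p\rangle.
\end{align*}
The set $Q$ is compact and convex, it contains $0$ in its interior, and
$b_w(0)<0$. From now on the $w_i$ are independent and uniform on the sphere.

\begin{lemma}[Log-determinant body]\label{lem:logdet}
\leavevmode
\begin{itemize}
\item[(a)] The hypotheses of Lemma~\ref{lem:hide} hold for $Q$, $b=b_w$ and
$v=v(w)$, with $\gamma=\theta^{qt/4}$.
\item[(b)] If $\dist(p,\mathcal E)\le\theta^3$, then
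$\Pr\{b_w(p)\ge\theta^2/2\}\ge\theta^{2t}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $B_i\succ0$ satisfy $\prod_i\det B_i\ge\beta^{qt}$, with $\beta>0$. We first
show that
\begin{equation}\label{eq:smallball}
\Pr\Bigl\{\frac1t\sum_iw_i^\top B_iw_i\le\theta\beta\Bigr\}\le\theta^{qt/4}.
\end{equation}
Write $w_i=g_i/\|g_i\|$ with standard Gaussian $g_i$. The event that
$\|g_i\|^2\le2q$ for all $i$ is independent of $w$ and has probability at least
$2^{-t}$. With $\lambda=1/(4\theta\beta)$, the left side of
\eqref{eq:smallball} is therefore at most
\[
2^t\Pr\Bigl\{\sum_ig_i^\top B_ig_i\le2qt\theta\beta\Bigr\}
\le2^te^{qt/2}\prod_i\det(I+2\lambda B_i)^{-1/2}\le(4e\theta)^{qt/2}.
\]
This proves \eqref{eq:smallball}, since $4e\sqrt\theta\le1$.

For $p\in Q$, take $B_i=S_i(p)$ and $\beta=\theta$. This gives hypothesis (i).
For (ii), it suffices to consider the complement of a supporting half-space at a
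boundary point $p$. There $\prod_i\det S_i(p)=\theta^{qt}$. The concave function
$\sum_i\log\det S_i$ is differentiable at $p$, and its gradient is nonzero
because its value at $0$ is larger. The only supporting half-space at $p$ is
thus
\[
\Bigl\{p':\sum_i\tr\bigl(S_i(p)^{-1}S_i(p')\bigr)\ge qt\Bigr\}.
\]
As $S_i(v(w))=qw_iw_i^\top$, the point $v(w)$ lies outside it exactly when
$\frac1t\sum_iw_i^\top S_i(p)^{-1}w_i<1$. Apply \eqref{eq:smallball} with
$B_i=S_i(p)^{-1}$ and $\beta=1/\theta$.

For (b), write $p=v(u)+h$ with $\|h\|\le\theta^3$. Then
\[
b_w(p)=\theta^2-\frac1t\sum_iq\langle w_i,u_i\rangle^2
-\frac1t\sum_iq\,w_i^\top h_iw_i.
\]
The variable $\sqrt q\,|\langle w_i,u_i\rangle|$ has second moment one and,
since $q\ge3$, a nonincreasing density. It is at most $2$ with probability at
least $3/4$. Hence the event
$\Omega_i=\{\sqrt q\,|\langle w_i,u_i\rangle|\le\theta/2\}$ has probability at
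least $\frac34\cdot\frac\theta4\ge\theta/6$. Because $h_i$ is traceless,
\[
\E(q\,w_i^\top h_iw_i)^2=\frac{2q}{q+2}\|h_i\|_{\rm F}^2,
\qquad\text{so}\qquad
\E\bigl[\,|q\,w_i^\top h_iw_i|\ \big|\ \Omega_i\bigr]
\le\sqrt{12/\theta}\,\|h_i\|_{\rm F}.
\]
Also $\frac1t\sum_i\|h_i\|_{\rm F}\le\|h\|$. Conditionally on
$\bigcap_i\Omega_i$, the last term of $b_w(p)$ thus has mean absolute value at
most $\sqrt{12}\,\theta^{5/2}\le\theta^2/8$. With conditional probability at
least $1/2$, its absolute value is at most $\theta^2/4$, and then
$b_w(p)\ge\theta^2/2$. Finally, $\frac12(\theta/6)^t\ge\theta^{2t}$.
\end{proof}

The probability in (b) does not depend on $q$, whereas the one in (a) decays
exponentially in $q$. Few random cuts therefore remove a neighbourhood of
$\mathcal E$, yet an evaluation almost never detects one.

\begin{theorem}[Evaluation complexity]\label{thm:main}
There are absolute constants $c_0,C,\eta_0>0$ such that, for all $0<\mu<L$,
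$n\ge1600$, $k\ge n^2$, $1/k\le\eta\le\eta_0$ and $1\le R\le2^k$,
\begin{equation}\label{eq:main}
c_0\,\Gamma_{1/20}\le\log\mathfrak N(n,k,R,\eta)\le C\,\Gamma_1.
\end{equation}
In particular, with constants depending only on $\eta$,
\[
\log\mathfrak N\asymp\min\{R\log k,\ \sqrt{n\log k},\ n\}.
\]
If also $R\ge\eta^{1/20}\sqrt n$ and $k\le\eta^{-n}$, then, with absolute
constants,
\[
\log\mathfrak N\asymp\sqrt{n\log(1/\eta)\log k}.
\]
\end{theorem}

\begin{proof}
For the upper bound, use \eqref{eq:net} if the third term of $\Gamma_1$ is the
smallest. Otherwise $\Gamma_1\ge\log k$, and the prefactor in
Theorem~\ref{thm:upper} is at most $k^2(2k)^3=e^{O(\Gamma_1)}$. The output
$\widehat\delta=\overline\delta(F;X)$ satisfies \eqref{eq:task}.

For the lower bound, take $\eta_0\le10^{-60}$ and put
\[
\theta=\eta^{1/20},\qquad
t=\Bigl\lfloor\min\Bigl\{\frac{\log k}{\log(1/\eta)},\frac n{1600}\Bigr\}
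\Bigr\rfloor,\qquad
q=\Bigl\lfloor\min\Bigl\{\frac R{2\theta},\sqrt{\frac nt}\Bigr\}\Bigr\rfloor.
\]
Then $t\ge1$, $q\ge40$, and $n':=\dim V\le tq^2\le n$. Identify $V$
isometrically with $\R^{n'}$. Choose $\ell=0$, $\varepsilon=\mu/2$ and
\[
\widetilde F(x)=\frac\mu2\|x'\|^2+\frac12\dist(x',\conv\mathcal E)^2
+\frac L2\|x''\|^2.
\]
This surrogate lies in $\mathcal F_{\mu,L}$ and has minimum $0$ at the origin.
Moreover $\mathcal E\times\{0\}\subset\A\subset\B$, so $r=1$.

Form $Q_-$ and $Q_+$ as in Lemma~\ref{lem:hide}, with
$J=\lceil C_0n'\theta^{-4t}\rceil$. Since $n'\le k^{1/2}$,
$\theta^{-4t}\le k^{1/5}$ and $k\ge1/\eta_0$, we have $J+1\le k$ if $\eta_0$ is
small enough. Comparing the two objectives at $(v,0)$ gives
\begin{equation}\label{eq:no}
\delta_{+,\varepsilon}(F_{Q_+})\ge\tfrac12.
\end{equation}

We next construct a certificate for $F_{Q_-}$. For fixed $p$, the condition
$b_w(p)\ge\theta^2/2$ says that $v(w)$ lies in a closed half-space. By
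Lemma~\ref{lem:logdet}(b) and (S), with probability at least $0.9$,
\begin{equation}\label{eq:cover}
\max_jb_j(p)\ge\theta^2/2\qquad
\text{whenever }\dist(p,\mathcal E)\le\theta^3.
\end{equation}
Assume \eqref{eq:cover}. Let $X$ consist of the origin and the $J$ points that
\eqref{eq:expose} assigns to $Q_-$ and the functions $\theta^7b_j$.

These points lie in $R\B$. Indeed, any $p\in Q_-$ is a convex combination
$\sum_i\lambda_iv_i$ of points of $\mathcal E$, so \eqref{eq:cover} gives
\[
1-\|p\|^2=\sum_i\lambda_i\|v_i-p\|^2\ge\theta^6.
\]
Each point of $X$ therefore has norm at most
$1-\theta^6/2+\theta^7q\le1+(R-1)\theta^6/2\le R$.

We have $M_X\ge0$ everywhere, and $M_X\ge\theta^9/2$ within distance $\theta^3$
of $\mathcal E$. By \eqref{eq:model}, $\chi_X\ge0$ everywhere and
$\chi_X\ge\theta^9/2$ on $\mathcal E$. The function
$U(x')=\frac12\|x'\|^2-\chi_X(x')$ is convex and $1$-smooth, with
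$\nabla U(0)=0$. On the unit ball it is thus $1$-Lipschitz and at most $1/2$. By
convexity, $U\le\frac12-\frac12\theta^9$ on $\conv\mathcal E$. For $x\in\A$ and
$s=\dist(x',\conv\mathcal E)$, it follows that
\[
F_X(x)-\widetilde F(x)=U(x')-\frac{s^2}2
\le\frac12-\max\Bigl\{\frac{\theta^9}2-s,\ \frac{s^2}2\Bigr\}
\le\frac12-\frac{\theta^{18}}{32}.
\]
The last step distinguishes the cases $s\le\theta^9/4$ and $s>\theta^9/4$. As
$\theta^{18}/32>\theta^{20}=\eta$, we obtain
\begin{equation}\label{eq:yes}
\delta_{k,R}(F_{Q_-})+\eta<\tfrac12.
\end{equation}

Take a procedure satisfying \eqref{eq:task}, and accept when
$\widehat\delta<1/2$. By \eqref{eq:no} and \eqref{eq:yes}, it accepts $F_{Q_+}$
with probability at most $1/3$, and $F_{Q_-}$ with probability at least
$0.9\cdot\frac23=0.6$. Since $q\ge40$, for small enough $\eta_0$ we have
\[
4(J+1)\le12C_0(qt)^2\theta^{-qt/10}\le\theta^{-qt/8}.
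\]
Lemmas~\ref{lem:hide} and~\ref{lem:logdet}(a) give
$\mathfrak N\ge\theta^{-qt/8}$, that is,
\[
\log\mathfrak N\ge\frac{qt\log(1/\eta)}{160}.
\]
If $t=\lfloor n/1600\rfloor$, then $qt\ge n/80$. Otherwise
$t\log(1/\eta)\ge\frac12\log k$, and the definition of $q$ gives
\[
qt\log(1/\eta)\ge\frac18\min\Bigl\{\frac{R\log k}\theta,\
\sqrt{n\log(1/\eta)\log k}\Bigr\}.
\]
This proves \eqref{eq:main}, and the statement for fixed $\eta$ follows. Under
the hypotheses of the last statement, the second term of \eqref{eq:Gamma} is the
smallest for both $\alpha=1/20$ and $\alpha=1$, because $\log(1/\eta)\le\log k$.
\end{proof}

\section{Discussion and conclusion}

Validating a discrepancy budget involves three different counts: the size of the
shortest certificate, the number of evaluations needed to match it, and the size
of a net. Theorem~\ref{thm:main} locates the second between the other two. At
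fixed accuracy, and in the range of that theorem, a certificate of
subexponential size can always be matched at subexponential cost. For
certificates of polynomial size, the worst-case cost is polynomial exactly when
$R$ stays bounded.

The procedure of Theorem~\ref{thm:upper} is sound for every admissible target,
whether or not a short certificate exists. Its output can replace the finite-net
budget in the general bound and in the fixed-curvature envelope of \cite{BAS}.
It uses the same moduli $\mu$ and $L$ as the benchmark, and its cost does not
depend on $L/\mu$.

We have counted target evaluations only. The auxiliary computations use a net of
exponential size, and we make no claim about running time. The constants,
particularly $\eta_0$, are far from optimized; Proposition~\ref{prop:ball} shows
that the difficulty is already present at coarse accuracy. Two questions remain
open. The correct power of $1/\eta$ in the first term of \eqref{eq:Gamma} is
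only located between $1/20$ and $1$. We also do not determine the exponent when
$k<n^2$ or $\eta<1/k$, although Theorem~\ref{thm:upper} still applies there.

\begin{thebibliography}{99}\small

\bibitem{APS} J.~Alman, S.~Patel and R.~A. Servedio, Learning functions of
halfspaces, arXiv:2603.08700, 2026.

\bibitem{AS} R.~Apfelbaum and M.~Sharir, Large complete bipartite subgraphs in
incidence graphs of points and hyperplanes, \emph{SIAM J. Discrete Math.} 21
(2007).

\bibitem{BCG} F.~Bachoc, T.~Cesari and S.~Gerchinovitz, Instance-dependent
bounds for zeroth-order Lipschitz optimization with error certificates,
arXiv:2102.01977, 2021.

\bibitem{Ball} K.~Ball, An elementary introduction to modern convex geometry, in
\emph{Flavors of Geometry}, Cambridge University Press, 1997.

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth,
Learnability and the Vapnik--Chervonenkis dimension, \emph{J. ACM} 36 (1989).

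\bibitem{BAS} K.~Bounja, B.~Achchab and A.~Sakat, One-sided certification of
surrogate near-minimizers: exact worst-case envelopes under strong convexity and
smoothness, arXiv:2604.05678, 2026.

\bibitem{Brieden} A.~Brieden, P.~Gritzmann, R.~Kannan, V.~Klee, L.~Lov\'asz and
M.~Simonovits, Deterministic and randomized polynomial-time approximation of
radii, \emph{Mathematika} 48 (2001).

\bibitem{Bubeck} S.~Bubeck, Convex optimization: algorithms and complexity,
\emph{Found. Trends Mach. Learn.} 8 (2015).

\bibitem{DT} Y.~Drori and A.~Taylor, On the oracle complexity of smooth strongly
convex minimization, arXiv:2101.09740, 2021.

\bibitem{Eldan} R.~Eldan, Thin shell implies spectral gap up to polylog via a
stochastic localization scheme, \emph{Geom. Funct. Anal.} 23 (2013).

\bibitem{GK} S.~Goel and A.~R. Klivans, Learning neural networks with two
nonlinear layers in polynomial time, \emph{Proc. COLT}, 2019.

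\bibitem{Grunbaum} B.~Gr\"unbaum, Partitions of mass-distributions and of convex
bodies by hyperplanes, \emph{Pacific J. Math.} 10 (1960).

\bibitem{HJL} P.~Hansen, B.~Jaumard and S.-H. Lu, On the number of iterations of
Piyavskii's global optimization algorithm, \emph{Math. Oper. Res.} 16 (1991).

\bibitem{HW} D.~Haussler and E.~Welzl, $\varepsilon$-nets and simplex range
queries, \emph{Discrete Comput. Geom.} 2 (1987).

\bibitem{Lu} S.~Lu, Learning intersections of two halfspaces, arXiv:2612.19653,
2026.

\bibitem{PV} S.~Patel and S.~Vempala, Tight bounds for learning polyhedra with a
margin, arXiv:2604.14614, 2026.

\bibitem{Rothvoss} T.~Rothvoss, A direct proof for Lovett's bound on the
communication complexity of low rank matrices, arXiv:1409.6366, 2014.

\bibitem{Schneider} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski
Theory}, 2nd ed., Cambridge University Press, 2014.

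\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx and F.~Glineur, Smooth strongly
convex interpolation and exact worst-case performance of first-order methods,
\emph{Math. Program.} 161 (2017).

\bibitem{Zhao} R.~Zhao, The instance-dependent price of certified Lipschitz
optimization, arXiv:2612.00986, 2026.

\end{thebibliography}

\end{document}
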